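\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmX}{\bm{X}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\balpha}{\bm{\alpha}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{MyTheorem}{Theorem}
\newtheorem{MyProposition}{Proposition}

\begin{document}

\title{$\ell^{0}$-Graph by Counting Dimensions:\\
A Short Proof of Almost Sure Subspace-Sparse Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell^{0}$-graph of Yang, Feng, Yang and Huang \cite{Yang15} writes each data point as a combination of as few other points as possible. Their main theorem says that, for continuously distributed data on arbitrary distinct subspaces, this combination almost surely stays inside the point's own subspace. The existing argument needs two genericity conditions, one within each subspace and one across subspaces, and a deterministic lemma that combines them. In this paper, we replace all three by one observation: almost surely, a span of other data points that contains a given point contains the whole subspace of that point. Using this observation twice proves the theorem. The proof takes two short paragraphs, relies only on Fubini's theorem and the notion of dimension, and never compares one underlying subspace with another. It therefore covers intersecting and nested subspaces alike, and it does not need identically distributed data.
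\end{abstract}

\section{Introduction}
Subspace clustering asks for a partition of data drawn from several linear subspaces according to the subspace each point came from. Sparse methods express every point through the remaining ones and read a similarity graph off the coefficients. The central theoretical question is whether a point selects only points of its own subspace.

For $\ell^{1}$ minimization, \cite{ElhamifarV13} answers this question for independent subspaces and, under further conditions, for disjoint ones. The analysis in \cite{Soltanolkotabi12} admits intersecting subspaces that are not too close to each other. For $\ell^{0}$ minimization, Theorem~1 of \cite{Yang15} removes every separation condition: $d_k+1$ random points on each $d_k$-dimensional subspace are enough. This result is developed in \cite{Yang16,Yang18} and extended to projected and noisy data in \cite{YangDR18,YangLi22}.

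The most recent form of the argument that we know is in \cite[Definitions 3.1--3.2, Lemma 7.1]{YangLi22}. It asks that each cluster be in \emph{general position}, and that each point avoid its \emph{external subspaces}, the low-dimensional spans of independent sets of other points not all from its cluster. A deterministic lemma splits an optimal code into an internal and an external part, and shows by contradiction that the latter vanishes. To reach the almost sure statement, one must then verify both conditions for random data. We take this form as our baseline.\footnote{The proof in \cite{Yang15} is deferred to a supplementary document that is not in the arXiv text. We have not made a line-by-line comparison with that document or with the proofs in \cite{Yang16,Yang18,YangDR18}.} Our contributions are as follows.
\begin{itemize}
\item[] \textbf{A Proof from One Implication.} We prove the theorem from the single implication (\ref{eq:key}) below. There is no separate general position lemma, no notion of external subspace, and no splitting of the code. Table~\ref{table:compare} compares the two arguments.
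\item[] \textbf{No Loss of Strength.} The proof applies to arbitrary subspaces, to the same sample size $d_k+1$, and to all optimal solutions at once. It also shows that the selected points form a basis of the subspace. We verify separately that our reading of the continuity assumption excludes no distribution for which such a guarantee could hold.
\end{itemize}

Note that the ingredients are classical. Implication (\ref{eq:key}) is a weak form of Lov\'asz's condition for points placed generically on a family of flats \cite{Lovasz77}; see \cite[Section 1.4]{RazW19}. The idea that a random point avoids finitely many proper subspaces already underlies \cite{Yang16,Yang18}, and it gives almost everywhere uniqueness in compressed sensing \cite[Theorem 2.1]{LaiLM16}. What we add is the observation that Lov\'asz's form of the condition does all the work here: it both bounds the size of an optimal support and locates its span. No result from these papers is used in our proofs.

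The next subsection fixes the model, and Section~\ref{sec:main} contains the theorem with its entire proof. Sections~\ref{sec:labels} and~\ref{sec:assumptions} are complements on cluster labels and on the assumptions. For a matrix $\balpha$, we write $\balpha^i$ for its $i$-th column and $\|\balpha\|_0$ for the number of its nonzero entries. The support of a vector is the set of positions of its nonzero entries.

\begin{table*}[t]
\centering
\small
\caption{What has to be established in the two arguments.}
\begin{tabular}{|l|l|l|}
\hline
Task & Through external subspaces \cite{YangLi22} & This paper \\ \hline
Genericity within a cluster & General position & Implication (\ref{eq:key}) \\ \hline
Genericity across clusters & Avoidance of external subspaces & The same implication \\ \hline
Conclusion & Split the code and refute its external part & Compare two dimensions \\ \hline
Nested subspaces & Avoidance condition fails (Section~\ref{sec:labels}) & No change to the proof \\ \hline
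\end{tabular}
\label{table:compare}
\end{table*}

\subsection{$\ell^{0}$-Graph and the Data Model}
Let $\cS_1,\ldots,\cS_K$ be linear subspaces of $\R^d$ with dimensions $d_1,\ldots,d_K$. The indices of the data $\bmX=[\bx_1,\ldots,\bx_n]$ are partitioned into clusters $C_1,\ldots,C_K$ of sizes $n_1,\ldots,n_K$, and $\bx_i$ is drawn from $\cS_k$ when $i\in C_k$. The $\ell^{0}$-graph is built from a solution of
\begin{align}\label{eq:l0}
\min_{\balpha}\|\balpha\|_0 \quad \text{s.t. } \bmX=\bmX\balpha,\ \ {\rm diag}(\balpha)=\bzero .
\end{align}
Following \cite{Yang15}, \emph{we call $\balpha$ subspace-sparse if, for all $k$ and $i\in C_k$, every point indexed by the support of $\balpha^i$ lies in $\cS_k$.}

The model of \cite[Section 2 and Table 1]{Yang15} samples the points independently, using one continuous distribution on each subspace. We use continuity only through the following property. A distribution on $\cS_k$ is \emph{nondegenerate} if it gives probability $0$ to every proper linear subspace of $\cS_k$. Every distribution with a density on $\cS_k$, or on the unit sphere of $\cS_k$, is nondegenerate.

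\section{$\ell^{0}$-Induced Subspace-Sparse Representation}\label{sec:main}
The following statement contains Theorem~1 of \cite{Yang15}.

\begin{MyTheorem}\label{thm:main}
(\textit{Optimal Supports Are Almost Surely Bases})
Let $\bx_1,\ldots,\bx_n$ be independent. For every $k$, assume that $n_k\ge d_k+1$ and that each $\bx_i$ with $i\in C_k$ has a nondegenerate distribution on $\cS_k$. Then, with probability $1$, problem (\ref{eq:l0}) is feasible and every optimal solution is subspace-sparse. In fact, for $i\in C_k$, the points indexed by the support of its $i$-th column form a basis of $\cS_k$.
\end{MyTheorem}

\begin{proof}
Write $\cH_J={\rm span}\{\bx_j: j\in J\}$. With probability $1$, for all $k$, all $i\in C_k$ and all index sets $J\not\ni i$,
\begin{align}\label{eq:key}
\bx_i\in\cH_J \quad\Longrightarrow\quad \cS_k\subseteq\cH_J .
\end{align}
Indeed, fix $i$ and $J$ and condition on the points other than $\bx_i$. If $\cS_k\not\subseteq\cH_J$, then $\cS_k\cap\cH_J$ is a fixed proper subspace of $\cS_k$, which $\bx_i$ hits with probability $0$. So (\ref{eq:key}) fails with probability $0$ for each of the finitely many pairs $(i,J)$.\footnote{This is Fubini's theorem. The failure event is Borel, since it reads $\rank[\bmX_J,\bx_i]=\rank\bmX_J<\rank[\bmX_J,\mathbf{U}]$, where $\bmX_J$ has the columns indexed by $J$ and $\mathbf{U}$ is a basis matrix of $\cS_k$.}

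Now assume (\ref{eq:key}), let $i\in C_k$, and take any $d_k$ other points of that cluster. By (\ref{eq:key}), none of them lies in the span of the remaining $d_k-1$, which is too small to contain $\cS_k$. Hence they form a basis of $\cS_k$ and represent $\bx_i$. Problem (\ref{eq:l0}) separates over columns, so it is feasible, and the support $J$ of any optimal $i$-th column has $|J|\le d_k$. Since $\bx_i\in\cH_J$ and $i\notin J$, a second use of (\ref{eq:key}) gives
\[
\cS_k\subseteq\cH_J, \quad\text{while}\quad \dim\cH_J\le|J|\le d_k .
\]
Therefore $\cH_J=\cS_k$ and $|J|=d_k$.
\end{proof}

The optimal support depends on $\bx_i$, but this is harmless because (\ref{eq:key}) holds for all index sets simultaneously. The proof does not use that the subspaces are distinct, or that the points of a cluster share one distribution.

\section{Cluster Labels and Nested Subspaces}\label{sec:labels}
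Distinct subspaces may be nested, so a point can lie in $\cS_k$ without having been drawn from it. The next proposition says exactly when an optimal solution can link two clusters. Its proof is in the supplementary section.

\begin{MyProposition}\label{prop:labels}
Under the assumptions of Theorem~\ref{thm:main}, the following hold with probability $1$.
\begin{enumerate}
\item[1)] Some optimal solution represents every point within its own cluster.
\item[2)] Let $i\in C_k$ and $j\in C_l$ with $l\ne k$. Some optimal solution uses $\bx_j$ to represent $\bx_i$ if and only if $\{\bzero\}\ne\cS_l\subseteq\cS_k$.
\end{enumerate}
\end{MyProposition}

In particular, if no subspace contains another, then every optimal solution respects the cluster labels. If instead $\{\bzero\}\ne\cS_l\subsetneq\cS_k$, then part 2) exhibits $\cS_k$ itself as an external subspace of $\bx_i$. The avoidance condition of \cite{YangLi22} then fails almost surely, whereas (\ref{eq:key}) still holds.

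For distinct subspaces, nested or not, the labels can be read from any optimal solution. By Theorem~\ref{thm:main}, two points share a cluster exactly when the points selected for them span the same space. Grouping by spans in this way follows the post-processing step suggested in \cite{ElhamifarV13} and analyzed in \cite{WangWS16}, whose Appendix~B also discusses the $\ell^{0}$ formulation.

\section{Necessity of the Assumptions}\label{sec:assumptions}
The displayed theorem in \cite{Yang15} speaks of an unknown distribution, and continuity is required in the surrounding text. Some such requirement is unavoidable, as the next proposition shows. It too is proved in the supplementary section.

\begin{MyProposition}\label{prop:necessary}
Let $\mu$ be a distribution on $\cS_1\subsetneq\R^d$ with $0<\mu(\cT)<1$ for some linear subspace $\cT\subseteq\cS_1$, and draw $n_1\ge d_1+1$ points i.i.d.\ from $\mu$. One can add $d$ distinct lines not contained in $\cS_1$, each with two independent Gaussian points, so that with positive probability (\ref{eq:l0}) is feasible but has no subspace-sparse feasible solution.
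\end{MyProposition}

Thus ``continuous'' cannot merely mean ``without atoms'': take for $\mu$ the equal mixture of a Gaussian on a plane and a Gaussian on a line in that plane.

The only distributions on $\cS_1$ that escape Proposition~\ref{prop:necessary} give every linear subspace probability $0$ or $1$. Such a distribution is nondegenerate on a subspace $\cT\subseteq\cS_1$ of least dimension with $\mu(\cT)=1$. Theorem~\ref{thm:main} then applies with $\cT$ in place of $\cS_1$, and the selected points lie in $\cT\subseteq\cS_1$. So the theorem covers every distribution on a proper subspace for which the guarantee holds regardless of the other subspaces.

Independence must also be understood to hold across clusters. Let $\bu_1,\ldots,\bu_4$ be independent standard Gaussian vectors in $\R^3$, and form the clusters $\{(\bu_j,\bu_j)\}$, $\{(\bu_j,\bzero)\}$ and $\{(\bzero,\bu_j)\}$ in $\R^6$. Each is an i.i.d.\ nondegenerate sample of four points from a three-dimensional subspace. Yet $(\bu_1,\bu_1)$ is the sum of two points from the other clusters, while almost surely it needs three points from its own subspace.

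\section{Conclusion}
The almost sure guarantee for $\ell^{0}$-graph follows from the single implication (\ref{eq:key}). Used once, it shows that $d_k$ points suffice to represent a point drawn from $\cS_k$. Used again, it shows that any representation this short spans exactly $\cS_k$. As in \cite{Yang15}, the guarantee concerns global minimizers for noiseless data.

\section*{Supplementary: Proofs of the Propositions}
Theorem~\ref{thm:main} does not depend on this section.

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Work on the event (\ref{eq:key}). By the proof of Theorem~\ref{thm:main}, for $i\in C_k$ an optimal $i$-th column has exactly $d_k$ nonzero entries, and any $d_k$ points of cluster $k$ form a basis of $\cS_k$. Expanding each $\bx_i$ in such a basis indexed within $C_k\setminus\{i\}$ proves 1).

For 2), suppose that an optimal solution uses $\bx_j$ to represent $\bx_i$. Then $\bx_j\in\cS_k=\cH_{C_k}$ and $j\notin C_k$, so (\ref{eq:key}) gives $\cS_l\subseteq\cS_k$. Also $\cS_l\ne\{\bzero\}$, because $\bx_j$ belongs to a basis.

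Conversely, suppose that $\{\bzero\}\ne\cS_l\subseteq\cS_k$. Then $\bx_j\ne\bzero$, by (\ref{eq:key}) with $J=\emptyset$. Extend $\bx_j$ to a basis of $\cS_k$ by points indexed in $C_k\setminus\{i\}$. The expansion of $\bx_i$ in this basis has at most $d_k$ nonzero coefficients, so it is an optimal column. It therefore has exactly $d_k$ of them, and so it uses $\bx_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
The set $\R^d\setminus\cS_1$ spans $\R^d$, so it contains a basis. Take the $d$ lines through its vectors, and sample them independently of the first cluster. Almost surely all the Gaussian points are nonzero. They then lie outside $\cS_1$ and span $\R^d$, and the two points on each line represent each other. Hence (\ref{eq:l0}) is feasible.

Fix $i\in C_1$. With probability $(1-\mu(\cT))\,\mu(\cT)^{n_1-1}>0$, the point $\bx_i$ lies outside $\cT$ and the rest of its cluster lies in $\cT$. The other data points in $\cS_1$ then span a subspace of $\cT$, so every representation of $\bx_i$ uses a point outside $\cS_1$.
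\end{proof}

\end{document}
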